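\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\mlo}{\underline m}
\newcommand{\mhi}{\overline m}

\title{\textbf{How Fast Can the Advantage over Guessing Vanish?}\\[6pt]
Minimax Exponents for Symmetric Convex Relevance Regions\\ in the Gaussian Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hait (2026) showed that the best rule for telling a negligible scalar effect from a meaningful one improves on guessing by an amount of order $\kappa^2$ as the relevance-resolution index $\kappa$ tends to zero. We determine what replaces this law when the effect is a vector.

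The setting is a Gaussian shift in $\R^d$, an origin-symmetric convex relevance region $\kappa K$, and a fixed relative margin $\eps$. Let $m(K,\eps)$ be the least degree of a nonzero polynomial that is nonpositive on $(1-\eps)K$ and nonnegative outside $(1+\eps)K$. Apart from exceptional margins, which can accumulate only at zero, the minimax risk is $1-\{C+o(1)\}\kappa^{m(K,\eps)}$ with a positive constant $C$ that we characterize. Our main result is that
\[
\max_K m(K,\eps)\asymp \frac{d}{\sqrt\eps},
\qquad d\ge2,\quad 0<\eps\le\tfrac12,
\]
with absolute constants. For some $k$ of this order, there is a region within a factor $(1+\eps)/(1-\eps)$ of a Euclidean ball for which no rule gains more than $(e\kappa^2/k)^{k/2}$, at any $\kappa$. The matching upper bound on the degree removes a factor $\log(1/\eps)$ from the bound that follows from Barvinok's approximation of convex bodies by polytopes.

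Every positive even exponent occurs in the plane. At a fixed margin, the exponent of a box grows like an explicit multiple of $\log d$. When the exponent exceeds two, rules with symmetric convex acceptance regions gain at most $e^{-c/\kappa^2}$ for small $\kappa$. Finally, at a nonexceptional margin and as $\kappa\to0$, $J$ independent studies can consistently distinguish ``all effects are negligible'' from ``all effects are meaningful'' if and only if $J\kappa^{2m(K,\eps)}\to\infty$.
\end{abstract}

\section{Introduction}

A study with several endpoints needs a relevance region in several dimensions. An effect may count as negligible when every coordinate is small, when a quadratic distance is small, or when each of a list of contrasts is small. Each choice specifies a symmetric convex set.

Hait (2026) studied the scalar case. In his Gaussian experiment one observes $Y\sim N(\mu,1)$ and must decide between $|\mu|\le(1-\eps)\kappa$ and $|\mu|\ge(1+\eps)\kappa$. Here $\kappa$ is the relevance threshold divided by the standard error. He found the minimax sum of error probabilities exactly, and showed that at the \emph{unresolved edge} $\kappa\downarrow0$ it equals
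\begin{equation}
1-4\eps\varphi(1)\kappa^2+O(\kappa^4).
\label{eq:scalar}
\end{equation}
The optimal rule thresholds $|Y|$ near one. Thresholding at the scientific boundary is only one order worse, with a gain of order $\kappa^3$. Higher dimensions were left open. They raise the following question.

\begin{quote}
\emph{For a symmetric convex relevance region in $\R^d$, what power of $\kappa$ replaces the square in \eqref{eq:scalar}, and how large can that power be?}
\end{quote}

We give three groups of results, all for the Gaussian shift model. First, we identify the power. Except at isolated margins, it is the least degree $m(K,\eps)$ of a polynomial whose sign separates the two classes. The leading constant is the value of an optimization over unbiased tests of the point null (Theorem~\ref{thm:edge}).

Second, we find the order of the largest power (Theorem~\ref{thm:main}). Every region satisfies
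\begin{equation}
m(K,\eps)\le 2+\frac{(d+2)\log2}{\sqrt\eps},
\label{eq:intro-upper}
\end{equation}
and for $d\ge2$ and $\eps\le1/2$ this is optimal up to an absolute constant. The examples are nearly Euclidean balls, although the ball itself has exponent two. So the scalar law cannot be extended to general symmetric convex regions even in the plane, and \eqref{eq:intro-upper} gives the order of the best guarantee that can be.

Third, we describe the consequences for particular regions and rules. For two endpoints with a rectangular region and $\eps=0.1$, the gain is of order $\kappa^4$. In that problem every rule that thresholds a norm of the observation has a gain that is at most exponentially small. The exponent also fixes a sample size: in the same problem, the number of heterogeneous weak studies needed for consistent classification is on the scale $\kappa^{-8}$, compared with $\kappa^{-4}$ for one endpoint.

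\section{Related work and distinction from existing approximation bounds}

Testing whether a Gaussian mean lies in a convex set or far from it was studied by Blanchard et al.\ (2018). Ingster (2001) and Kania et al.\ (2025) treat tolerant testing for $\ell_p$ norms. These papers seek the separation that makes the error small, as a function of dimension. We fix the region and the relative separation, and study the rate at which the risk approaches one.

Lower bounds from priors with matching moments, and their duality with polynomial approximation, go back to Lepski et al.\ (1999) and Cai and Low (2011). That the first unmatched moment governs low-signal sample sizes is familiar from multireference alignment (Bandeira et al., 2020). Theorem~\ref{thm:edge} applies these ideas. The additional work is to control an unbounded meaningful class with a bounded rule, and to identify the constant.

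The closest precedents for \eqref{eq:intro-upper} are due to Barvinok. Barvinok (2003) approximates any norm on $\R^d$ by the $2k$th root of a form of degree $2k$, within a factor $\binom{d+k-1}{k}^{1/2k}$; see also Barvinok and Veomett (2008). For small $\eps$ this gives $m=O(d\eps^{-1}\log(1/\eps))$. Li (2026) examines the sharpness of Barvinok's theorem through the cross-polytope. That work concerns homogeneous forms, whereas a separating polynomial need not be homogeneous.

Barvinok (2014) uses Chebyshev polynomials to approximate any symmetric convex body within a factor $1+\eps$, for small $\eps$, by a polytope with $N\le\{C\eps^{-1/2}\log(1/\eps)\}^d$ vertices. By polarity the same holds for facets. Summing one Chebyshev polynomial per facet, as in Klivans and Servedio (2008), then gives
\[
m=O(\eps^{-1/2}\log N)=O\{d\eps^{-1/2}\log(1/\eps)\}.
\]
This is the best general bound that we know from the literature. Better polytopes cannot remove the logarithm, because for the ball $\log N$ is necessarily of order $d\log(1/\eps)$.

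Our proof keeps Barvinok's use of Chebyshev growth but constructs no polytope. It compares Christoffel functions of two different degrees, through their standard trace identity (Lasserre et al., 2022). Playing growth against a dimension count is in the spirit of Colding and Minicozzi (1997). On the sphere, related inequalities bound the covering radius of a design (Fazekas and Levenshtein, 1995). Our lower bound combines the classical covering bound for spherical codes (Shannon, 1959) with a standard dimension count. The lower bound for boxes uses the symmetrization of Minsky and Papert (1969), and is close in spirit to the composition arguments of Sherstov (2018).

\section{Relevance regions and separating polynomials}

\subsection{The classification problem}

A \emph{region} is a compact convex set $K=-K\subset\R^d$ with nonempty interior. Its norm is $\|\cdot\|_K$, and $|\cdot|$ is the Euclidean norm. For $\eps\in(0,1)$, put
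\[
A=A_\eps=\{x:\|x\|_K\le1-\eps\},
\qquad
B=B_\eps=\{x:\|x\|_K\ge1+\eps\}.
\]
We observe $Y\sim N(\mu,I_d)$ and decide between the negligible class $\kappa A$ and the meaningful class $\kappa B$. This is exactly the problem posed by $n$ observations from $N(\theta,\Sigma)$, with $\Sigma$ known and nonsingular, and a relevance region $\Delta_nK_0$. By sufficiency, one takes $Y=\sqrt n\,\Sigma^{-1/2}\bar X$, $K=\Sigma^{-1/2}K_0$ and $\kappa=\sqrt n\,\Delta_n$.

A rule is a measurable map $\phi:\R^d\to[0,1]$, with power function $\beta_\phi(\mu)=E_\mu\phi(Y)$. For a function $f$ on $\R^d$, define the gap
\[
\Gamma(f)=\inf_Bf-\sup_Af .
\]
The worst-case sum of errors of $\phi$ is $1-\Gamma\{\beta_\phi(\kappa\,\cdot)\}$. We call $\Gamma\{\beta_\phi(\kappa\,\cdot)\}$ the \emph{advantage} of $\phi$. If $R^*(\kappa)$ is the minimax risk, the best advantage is
\[
V(\kappa)=1-R^*(\kappa)=\sup_\phi\Gamma\{\beta_\phi(\kappa\,\cdot)\}.
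\]

We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the scalar normal distribution function, $\cP_k$ for the polynomials of degree at most $k$ on $\R^d$, and $T_k$ for the Chebyshev polynomials. Three functions of the margin recur:
\[
r=\frac{1+\eps}{1-\eps},
\qquad
\eta=\log\frac{1+\sqrt\eps}{1-\sqrt\eps},
\qquad
\Lambda=\frac{1+\eps}{2\sqrt\eps}.
\]
They satisfy $r=\cosh\eta$, $T_k(r)=\cosh(k\eta)$, $\eta\ge2\sqrt\eps$, and $\Lambda^{-2}+r^{-2}=1$.

\subsection{The separation degree}

A \emph{separator} at margin $\eps$ is a nonzero polynomial that is nonpositive on $A_\eps$ and nonnegative on $B_\eps$. The \emph{separation degree} $m(K,\eps)$ is the least degree of a separator. It is finite: choose linear functionals $u_1,\ldots,u_N$ bounded by one on $A$ with $\max_i|u_i|\ge\sqrt r$ on $B$, and take $\sum_iu_i^{2k}-N$ with $k$ large. It is nonincreasing in $\eps$ and unchanged by invertible linear maps of $K$. In particular it does not depend on $\Sigma$.

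\begin{lemma}[Parity and strict separation]
\label{lem:strict}
The degree $m(K,\eps)$ is a positive even integer. If $p$ is a separator at some margin $\eps'<\eps$, then there is a polynomial $\tilde p$ of the same degree with
\[
\sup_{A_\eps}\tilde p<0<\inf_{B_\eps}\tilde p .
\]
\end{lemma}

\begin{proof}
No constant is a separator. If $p$ is a separator, then so is $p(x)+p(-x)$, which is nonzero because $p$ is nonpositive and not identically zero on $A$. Hence the least degree is even.

Now let $\tilde p(x)$ be the average of $p(x+u)$ over $u\in(\eps-\eps')K$. This preserves the highest-degree part of $p$. For $x\in A_\eps$ all the averaged values are nonpositive, and for $x\in B_\eps$ they are all nonnegative. In both cases $|\tilde p(x)|$ is the average of $|p(x+u)|$. This average is a norm of the polynomial $p(x+\cdot)$, whose highest-degree coefficients do not depend on $x$. All norms on $\cP_{\deg p}$ are equivalent, so the average has a positive lower bound that is independent of $x$.
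\end{proof}

Call $\eps$ \emph{regular} for $K$ if $m(K,\eps')=m(K,\eps)$ for some $\eps'<\eps$. Distinct irregular margins have distinct separation degrees. Each interval $[\eps_0,1)$ therefore contains only finitely many of them.

\subsection{Priors with matching moments}

Two measures \emph{agree on} $\cP_k$ if they give the same integral to every member of $\cP_k$.

\begin{lemma}[Duality]
\label{lem:dual}
Let $k<m(K,\eps)$, and let $F\subset A$ be finite and nonempty. There are finitely supported probability measures $\pi_0$ on $A$ and $\pi_1$ on $B$ that agree on $\cP_k$, and for which the support of $\pi_0$ contains $F$.
\end{lemma}

\begin{proof}
Let $e_x\in\cP_k^*$ be evaluation at $x$. Consider the convex cone generated by $e_y$ for $y\in B$ and $-e_x$ for $x\in A$. If it were not all of $\cP_k^*$, it would lie in a closed half-space through the origin, and this half-space would define a separator in $\cP_k$. So there is a finite representation
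\[
\sum_{x\in F}e_x+\sum_ia_ie_{x_i}=\sum_jb_je_{y_j},
\qquad a_i,b_j\ge0,\quad x_i\in A,\quad y_j\in B.
\]
Applying both sides to the constant $1$ shows that they have the same positive mass. Divide by it.
\end{proof}

The next bound is standard. Appendix A.1 gives its proof.

\begin{lemma}[Gaussian mixtures]
\label{lem:mix}
Let $\pi_0$ and $\pi_1$ be probability measures on $\{|x|\le\rho\}$ that agree on $\cP_{k-1}$, where $k\ge1$. Put $g_i(y)=\int\varphi(y-\kappa x)\,d\pi_i(x)$. Then
\[
\int\frac{(g_1-g_0)^2}{\varphi}\le4\sum_{j\ge k}\frac{(\kappa\rho)^{2j}}{j!},
\qquad
\|g_1-g_0\|_{\mathrm{TV}}\le\left(\frac{e\kappa^2\rho^2}{k}\right)^{k/2}.
\]
If $\pi_0$ is supported on $A$ and $\pi_1$ on $B$, the second quantity also bounds $V(\kappa)$.
\end{lemma}

\section{The unresolved edge in several dimensions}

Write $m=m(K,\eps)$. Let $\cU_m$ be the set of rules $\phi$ such that
\[
\beta_\phi(\mu)\ge\beta_\phi(0)\quad\text{for all }\mu,
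\qquad
\beta_\phi(\mu)-\beta_\phi(0)=O(|\mu|^m)\quad\text{as }\mu\to0 .
\]
These are the unbiased tests of $\mu=0$ whose power has no Taylor terms of degrees $1,\ldots,m-1$. For any rule, let $h_\phi$ be the homogeneous Taylor term of degree $m$ of $\beta_\phi$ at zero. Define
\begin{equation}
C(K,\eps)=\sup\{\Gamma(h_\phi+q):\phi\in\cU_m,\ q\in\cP_{m-1}\}.
\label{eq:C}
\end{equation}
Constant rules show that $C(K,\eps)\ge0$.

\begin{theorem}[The edge law]
\label{thm:edge}
For every region $K$ and every $\eps\in(0,1)$,
\[
\lim_{\kappa\downarrow0}\frac{V(\kappa)}{\kappa^{m}}=C(K,\eps)<\infty .
\]
If $\eps$ is regular for $K$, then $C(K,\eps)>0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose that $L=\limsup_{\kappa\downarrow0}\kappa^{-m}V(\kappa)$ is positive, possibly infinite. Choose $\kappa_i\downarrow0$ and rules $\phi_i$ such that the functions
\[
f_i(x)=\kappa_i^{-m}\{\beta_{\phi_i}(\kappa_ix)-a_i\},
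\qquad
a_i=\sup_{x\in A}\beta_{\phi_i}(\kappa_ix),
\]
satisfy $0<\Gamma(f_i)\to L$. Then $f_i\le0$ on $A$ and $f_i\ge0$ on $B$. Derivatives of any fixed order of $\beta_\phi$ are bounded uniformly in $\phi$ and $\mu$. Hence
\[
f_i(x)=q_i(x)+h_{\phi_i}(x)+O(\kappa_i|x|^{m+1}),
\qquad q_i\in\cP_{m-1},
\]
and the coefficients of $h_{\phi_i}$ are bounded.

The $q_i$ are bounded too. Otherwise a subsequence of $q_i/\|q_i\|$, with $\|q_i\|\to\infty$, would converge to a separator of degree less than $m$. Pass to a subsequence along which $q_i\to q$ and $\phi_i\to\phi$ in the weak-$*$ topology of $L^\infty$. The power functions and all their derivatives then converge pointwise.

Since the $q_i$ are bounded, the derivatives of $\beta_\phi$ at zero of orders $1,\ldots,m-1$ vanish, and $a_i\to\beta_\phi(0)$. For fixed $\mu\ne0$, the point $\mu/\kappa_i$ eventually lies in $B$, so $\beta_\phi(\mu)\ge\lim a_i=\beta_\phi(0)$. Thus $\phi\in\cU_m$. Finally $f_i\to h_\phi+q$ pointwise, which gives $L\le\Gamma(h_\phi+q)$. Therefore $L$ is finite and at most $C(K,\eps)$.

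\emph{Lower bound.} Put $w(\mu)=e^{-|\mu|^2/4}$. By Appendix A.2, each polynomial $p$ has a bounded function $\psi_p$, linear in $p$, with
\begin{equation}
E_\mu\psi_p(Y)=p(\mu)w(\mu).
\label{eq:psi}
\end{equation}
In particular the Poisson tail probability
\[
G(\mu)=1-w(\mu)\sum_{j<m/2}\frac{(|\mu|^2/4)^j}{j!}
\]
is the mean of a bounded function of $Y$. It increases with $|\mu|$. With $c_m=2^{-m}/(m/2)!$, it satisfies $G(\mu)\ge c_m|\mu|^mw(\mu)$ everywhere, and $G(\mu)\sim c_m|\mu|^m$ as $\mu\to0$.

Take $\phi\in\cU_m$ and $q\in\cP_{m-1}$ such that $p=h_\phi+q$ has gap $\gamma>0$. Adjust the constant term of $q$ so that $\sup_Ap=0$. For fixed $\delta>0$, let
\[
F_\kappa(\mu)=\beta_\phi(\mu)-\beta_\phi(0)+\delta G(\mu)+\kappa^mq(\mu/\kappa)w(\mu).
\]
The polynomial $\kappa^mq(\cdot/\kappa)$ has coefficients $O(\kappa)$. So $F_\kappa$ is the mean of a function whose range lies in an interval of length $1+O(\delta+\kappa)$. Rescaling that function to $[0,1]$ gives a rule, and hence
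\begin{equation}
\{1+O(\delta+\kappa)\}\,V(\kappa)\ge\Gamma\{F_\kappa(\kappa\,\cdot)\}.
\label{eq:rescale}
\end{equation}

Uniformly on bounded sets, $\kappa^{-m}F_\kappa(\kappa x)\to p(x)+\delta c_m|x|^m$. To handle distant points, choose $\rho$ so that $\frac\delta2c_m|x|^m\ge|q(x)|+\gamma$ for $|x|\ge\rho$. For such $x$, unbiasedness of $\phi$ gives
\[
\kappa^{-m}F_\kappa(\kappa x)
\ge w(\kappa x)\Bigl\{\frac\delta2c_m|x|^m+q(x)\Bigr\}+\frac\delta2\kappa^{-m}G(\kappa x)
\ge\frac\delta2\kappa^{-m}G(\kappa\rho x/|x|).
\]
The last expression does not depend on $x$, and it tends to $\frac\delta2c_m\rho^m\ge\gamma$. Consequently
\[
\liminf_{\kappa\downarrow0}\kappa^{-m}\Gamma\{F_\kappa(\kappa\,\cdot)\}\ge\gamma-\delta c_m\sup_A|x|^m .
\]
Letting $\delta\downarrow0$ in \eqref{eq:rescale} gives $\liminf\kappa^{-m}V(\kappa)\ge\gamma$. Hence the lower limit is at least $C(K,\eps)$.

\emph{Positivity.} At a regular margin, Lemma~\ref{lem:strict} supplies a polynomial $p$ of degree $m$ with $\Gamma(p)>0$. Its highest-degree part $p_m$ is nonnegative, because $p$ is positive outside a bounded set. For small $t>0$, the function $\phi=\frac12+t\psi_{p_m}$ is a rule with power $\frac12+tp_mw$. It belongs to $\cU_m$ and has $h_\phi=tp_m$. Thus $C(K,\eps)\ge t\Gamma(p)>0$.
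\end{proof}

\begin{remark}[The scalar case]
For $K=[-1,1]$, every margin is regular and $m=2$. The coefficient of $h_\phi$ is $\frac12E_0\{\phi(Y)(Y^2-1)\}$. Its maximum is $\varphi(1)$, attained by the unbiased rule $\mathbf1\{|Y|>1\}$. By symmetry, a linear term in $q$ cannot increase the gap. So \eqref{eq:C} equals $\varphi(1)\{(1+\eps)^2-(1-\eps)^2\}=4\eps\varphi(1)$, in agreement with \eqref{eq:scalar}.
\end{remark}

\begin{remark}[Irregular margins]
\label{rem:irregular}
The advantage is nondecreasing in the margin. Applying Theorem~\ref{thm:edge} at a regular margin between $\eps'$ and $\eps$ therefore gives
\[
\liminf_{\kappa\downarrow0}\kappa^{-m(K,\eps')}V(\kappa)>0
\qquad\text{for every }\eps'<\eps .
\]
This holds whether or not $\eps$ is regular. The constant $C(K,\eps)$ can vanish at an irregular margin, as Section~\ref{sec:examples} shows.
\end{remark}

\section{The largest edge exponent}

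For $d\ge2$, let $M_d(\eps)$ be the supremum of $m(K,\eps)$ over all regions in $\R^d$. Define
\[
\mlo=\min\Bigl\{k\ge2\text{ even}:\binom{k+d-1}{d-1}\ge\Lambda^{d-1}\Bigr\},
\qquad
\mhi=2+\frac{(d+2)\log2}{\sqrt\eps}.
\]

\begin{theorem}[Worst-case exponent]
\label{thm:main}
Let $d\ge2$ and $0<\eps<1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\mlo\le M_d(\eps)\le\mhi$. There are absolute constants $c_1,c_2>0$ such that, when $\eps\le1/2$, all three quantities lie between $c_1d/\sqrt\eps$ and $c_2d/\sqrt\eps$.
\item For fixed $\eps$,
\[
\frac\Lambda e-1\le\liminf_{d\to\infty}\frac{M_d(\eps)}d\le\limsup_{d\to\infty}\frac{M_d(\eps)}d\le\Lambda-1 .
\]
\item Every region satisfies $\liminf_{\kappa\downarrow0}\kappa^{-\mhi}V(\kappa)>0$.
\item There is a region with $|x|\le\|x\|_K\le r|x|$ for which
\begin{equation}
R^*(\kappa)\ge1-\left(\frac{e\kappa^2}{\mlo}\right)^{\mlo/2}
\qquad\text{for every }\kappa>0 .
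\label{eq:risklower}
\end{equation}
\end{enumerate}
\end{theorem}

Parts (iii) and (iv) need no regularity of the margin. The proof rests on two propositions.

\subsection{The upper bound: comparing two degrees}

\begin{proposition}[Growth against dimension]
\label{prop:trace}
If $m(K,\eps)>2k$, then for every integer $j$ with $1\le j\le k$,
\begin{equation}
T_j(r)^2\binom{k-j+d}{d}\le\binom{k+d}{d}.
\label{eq:trace}
\end{equation}
\end{proposition}

\begin{proof}
Choose a finite set $F\subset A$ on which no nonzero member of $\cP_k$ vanishes identically. Let $\pi_0$ and $\pi_1$ be the measures from Lemma~\ref{lem:dual}, agreeing on $\cP_{2k}$. Then $\int pq\,d\pi_0$ is an inner product on $\cP_k$. For $\ell\le k$, let $(p_i)$ be an orthonormal basis of $\cP_\ell$, and put
\[
S_\ell(y)=\sum_ip_i(y)^2=\max\Bigl\{p(y)^2:p\in\cP_\ell,\ \int p^2\,d\pi_0\le1\Bigr\}.
\]
This is the reciprocal of the Christoffel function of $\pi_0$. It belongs to $\cP_{2k}$, so
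\begin{equation}
\int S_\ell\,d\pi_1=\int S_\ell\,d\pi_0=\dim\cP_\ell=\binom{\ell+d}{d}.
\label{eq:dim}
\end{equation}

Fix $y\in B$. By convexity and symmetry, there is a linear functional $u$ with $|u|\le1$ on $A$ and $u(y)\ge r$. Let $p\in\cP_{k-j}$ attain the maximum that defines $S_{k-j}(y)$. The product $p\,T_j(u)$ belongs to $\cP_k$. Its norm in $L^2(\pi_0)$ is at most one, because $|T_j(u)|\le1$ on $A$. Hence
\[
S_k(y)\ge T_j(r)^2S_{k-j}(y)\qquad\text{for every }y\in B .
\]
Integrate against $\pi_1$ and apply \eqref{eq:dim}.
\end{proof}

\begin{remark}[Where the logarithm goes]
Taking $j=k$ in \eqref{eq:trace} compares $T_k(r)^2$ with the full dimension of $\cP_k$. This is essentially the comparison in Barvinok (2014), and it costs a factor $\log(1/\eps)$. Taking $j$ near $k/2$ compares $T_j(r)^2$ with a ratio of dimensions, which is at most $2^d$ however large $k$ is.
\end{remark}

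\subsection{The lower bound: a nearly Euclidean region}

\begin{proposition}[A hard region]
\label{prop:hard}
For $d\ge2$ and $0<\eps<1$, there is a region with $|x|\le\|x\|_K\le r|x|$ that admits finitely supported probability measures $\pi_0$ on $A$ and $\pi_1$ on $B$ which agree on $\cP_{\mlo-1}$. Both are supported on the sphere $|x|=1-\eps$.
\end{proposition}

\begin{proof}
Let $v_1,\ldots,v_N$ be a maximal family of unit vectors with $|\langle v_i,v_j\rangle|\le1/r$ for $i\ne j$. By maximality, the sets $\{v:|\langle v,v_i\rangle|>1/r\}$ cover the unit sphere. Each has normalized measure at most $\Lambda^{-(d-1)}$ (Appendix A.3). With $k=\mlo-2$, it follows that
\[
N\ge\Lambda^{d-1}>\binom{k+d-1}{d-1}.
\]
The strict inequality follows from the definition of $\mlo$ when $k\ge2$, and from $\Lambda>1$ when $k=0$.

The right-hand side is the dimension of the space of forms of degree $k$. So there are numbers $b_i$, not all zero, with $\sum_ib_ih(v_i)=0$ for every such form $h$. On the unit sphere, every even polynomial of degree at most $k$ equals such a form, as one sees by multiplying its terms by powers of $|x|^2$. The signed measure
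\[
\sigma=\sum_ib_i\{\delta_{(1-\eps)v_i}+\delta_{-(1-\eps)v_i}\}
\]
therefore annihilates those polynomials. By symmetry it also annihilates all odd polynomials, and hence all of $\cP_{k+1}$. In particular its positive and negative parts have equal mass. Normalize them to obtain $\pi_1$ and $\pi_0$, respectively.

Now define the region by
\[
\|x\|_K=\max\Bigl\{|x|,\ r\max_{i:\,b_i>0}|\langle v_i,x\rangle|\Bigr\}.
\]
Then $\|v_i\|_K=r$ if $b_i>0$, and $\|v_i\|_K=1$ if $b_i<0$. Since $(1-\eps)r=1+\eps$, the measure $\pi_1$ is supported on $B$ and $\pi_0$ on $A$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound in (i), take
\[
j=\left\lceil\frac{(d+2)\log2}{4\sqrt\eps}\right\rceil,
\qquad k=2j-1 .
\]
Then $T_j(r)^2>\frac14e^{2j\eta}\ge\frac14e^{4j\sqrt\eps}\ge2^d$. On the other hand,
\[
\binom{k+d}{d}\Big/\binom{k-j+d}{d}=\prod_{i=1}^d\frac{2j-1+i}{j-1+i}\le2^d .
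\]
So \eqref{eq:trace} fails, and every region has $m(K,\eps)\le2k=4j-2\le\mhi$.

For the lower bound, apply Proposition~\ref{prop:hard} at a margin $\eps_1>\eps$, and let $K$ be the resulting region. Suppose it had a separator at margin $\eps$ of degree less than $\mlo(\eps_1)$. Lemma~\ref{lem:strict} would then give a polynomial of that degree with different integrals under $\pi_0$ and $\pi_1$, which is impossible. Therefore
\[
\binom{M_d(\eps)+d-1}{d-1}\ge\Lambda(\eps_1)^{d-1}.
\]
Let $\eps_1\downarrow\eps$. Since $M_d(\eps)$ is a positive even integer, $M_d(\eps)\ge\mlo$.

Appendix A.3 shows that $\mlo\ge(d-1)(\Lambda/e-1)$, and that $\mlo\ge c_1d/\sqrt\eps$ when $\eps\le1/2$. This completes (i) and gives the first inequality in (ii).

For the last inequality in (ii), fix $j\ge1$. Put $\tau=T_j(r)^{2/j}>1$, $\ell=\lfloor d/(\tau-1)\rfloor$ and $k=\ell+j$. Then
\[
\binom{k+d}{d}\Big/\binom{\ell+d}{d}=\prod_{i=1}^j\Bigl(1+\frac d{\ell+i}\Bigr)<\tau^j=T_j(r)^2 .
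\]
Again \eqref{eq:trace} fails, so $M_d(\eps)\le2j+2d/(\tau-1)$. Divide by $d$, let $d\to\infty$, and then let $j\to\infty$. Since $\tau\to e^{2\eta}$, the bound tends to $2/(e^{2\eta}-1)=\Lambda-1$.

For (iii), note that $\mhi$ is continuous in $\eps$ and that separation degrees are integers. So $m(K,\eps')\le\mhi(\eps)$ for $\eps'<\eps$ close enough to $\eps$, and Remark~\ref{rem:irregular} applies. Part (iv) follows from Proposition~\ref{prop:hard} and Lemma~\ref{lem:mix} with $\rho=1$.
\end{proof}

The bound \eqref{eq:risklower} is informative well away from $\kappa=0$. For $d=100$ and $\eps=0.01$ we have $\mlo\ge86$. At $\kappa=3$, no rule then has an advantage above $10^{-23}$, although the norm of the region is within about two percent of the Euclidean norm.

\begin{remark}[Regular models]
\label{rem:qmd}
The same lower bound holds asymptotically beyond the Gaussian model. Suppose an i.i.d.\ model is differentiable in quadratic mean at $0\in\R^d$ with identity Fisher information. Take the region $\Delta_nK$, with $K$ from part (iv) and $\sqrt n\,\Delta_n\to\kappa\in(0,\infty)$. At the finitely many points $\Delta_nx$ charged by the priors, the likelihood ratios against $\theta=0$ converge jointly in law to $\exp(\kappa\langle x,Z\rangle-\kappa^2|x|^2/2)$, with $Z$ standard normal (van der Vaart, 1998, Theorem~7.2). The limits have mean one, so the ratios are uniformly integrable and the singular parts vanish asymptotically. The total variation distance between the two mixtures thus converges to its Gaussian value. Hence the lower limit of the minimax risk satisfies \eqref{eq:risklower}.
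\end{remark}

\section{Polygons and boxes}
\label{sec:examples}

Large exponents also occur for elementary regions.

\begin{proposition}[Every even exponent occurs in the plane]
\label{prop:polygon}
Let $K$ be a regular $N$-gon centered at zero, with $N\ge4$ even, and put $\eps_N=\tan^2\{\pi/(2N)\}$. Then $m(K,\eps)=2$ for $\eps\ge\eps_N$, and $m(K,\eps)\ge N$ for $\eps<\eps_N$. Equality holds for all $\eps<\eps_N$ sufficiently close to $\eps_N$.
\end{proposition}

\begin{proof}
At margin $\eps_N$ we have $r=\sec(\pi/N)$. Identify the plane with $\mathbb C$, and scale and rotate so that the vertices of $A$ are the solutions of $z^N=1$. Then $B$ lies in $\{|z|\ge1\}$ and meets the unit circle exactly at the solutions of $z^N=-1$. So $|z|^2-1$ is a separator. The uniform measures on the two solution sets agree on $\cP_{N-1}$. By Lemma~\ref{lem:strict}, $m(K,\eps)\ge N$ for every $\eps<\eps_N$.

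Let $h(z)=|z|^N-\delta\operatorname{Re}z^N$. At points of $A$ with $\operatorname{Re}z^N>1/2$ we have $h\le1-\delta/2$. On the rest of $A$, $|z|$ is bounded away from one. Thus $\max_Ah<1$ for small $\delta>0$. In the same way $\min_{\partial B}h>1$, and homogeneity extends this to $B$. By homogeneity again, $h-1$ remains a separator at slightly smaller margins.
\end{proof}

At the irregular margin $\eps_N$, the separation degree is two, but Lemma~\ref{lem:mix} gives $V(\kappa)=O(\kappa^N)$. The regularity assumption in the last assertion of Theorem~\ref{thm:edge} therefore cannot be dropped.

A box is the region obtained by setting a separate threshold for each endpoint.

\begin{proposition}[Boxes]
\label{prop:box}
Let $d\ge2$, let $K$ be an invertible linear image of $[-1,1]^d$, and let $m=m(K,\eps)$. Then
\begin{equation}
T_{m-2}(r)<2d-1,
\qquad
(m+2)\{T_m(r)+1\}\ge4d .
\label{eq:box}
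\end{equation}
Consequently, for fixed $\eps$, $m=\eta^{-1}\log d+O(\log\log d)$ as $d\to\infty$.
\end{proposition}

\begin{proof}
By linear invariance, take $A=[-1,1]^d$ and $B=\{x:\max_i|x_i|\ge r\}$. For even $k\ge2$, we have $T_k\ge-1$ on $\R$. So $\sum_iT_k(x_i)-d$ is a separator whenever $T_k(r)\ge2d-1$. This proves the first inequality, which is trivial when $m=2$. Appendix A.4 proves the second. Since $\frac12e^{k\eta}\le T_k(r)\le e^{k\eta}$, the two inequalities give
\[
\log\frac{2d}{m+2}\le m\eta\le\log(4d)+2\eta ,
\]
and the expansion follows.
\end{proof}

For example, take $d=2$ and $\eps=0.1$. Then $\eps<\eps_4=3-2\sqrt2$, so $m\ge4$. Also $T_4(11/9)>3$, so $m\le4$. Both inequalities persist at nearby margins, so the margin is regular. Hence $V(\kappa)\sim C\kappa^4$ with $C>0$, for any rectangle centered at zero and any known nonsingular covariance of the two endpoints.

\section{Convex acceptance regions lose every polynomial order}

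In the scalar problem the minimax rule accepts negligibility on an interval. The natural analogue accepts on a symmetric convex set, which may depend on $\kappa$ and need not resemble $K$. This class contains the scientific-boundary rule $\mathbf1\{Y\notin\kappa K\}$ and every rule that thresholds a norm of $Y$.

\begin{proposition}[Failure of convex rules]
\label{prop:convex}
Suppose $m(K,\eps)>2$. There are $c,\kappa_0>0$ such that, for $\kappa<\kappa_0$ and every closed convex set $W=-W$, the rule $\mathbf1\{Y\notin W\}$ has advantage at most $e^{-c/\kappa^2}$.
\end{proposition}

\begin{proof}
Every nonzero positive semidefinite quadratic form $Q$ satisfies $\max_{\partial A}Q>\min_{\partial B}Q$. Otherwise $Q-\max_AQ$ would be a separator. By compactness of the forms of trace one, there is $\zeta>0$ such that
\begin{equation}
\max_{\partial A}Q\ge(1+\zeta)\min_{\partial B}Q
\label{eq:zeta}
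\end{equation}
for every positive semidefinite $Q$.

Let $\beta$ be the power function of the rule, and let $Q$ be its quadratic Taylor term at zero. Appendix A.5 shows that $Q$ is positive semidefinite and that, for all $\delta>0$ and $\mu\ne0$,
\begin{equation}
e^{-|\mu|^2/2}Q(\mu)\le\beta(\mu)-\beta(0)\le\frac{\sinh\delta}{\delta}Q(\mu)+2\Phi\Bigl(|\mu|-\frac\delta{|\mu|}\Bigr).
\label{eq:quadratic}
\end{equation}
Fix $\delta$ with $\delta^{-1}\sinh\delta<1+\zeta$. Let $x\in\partial A$ and $y\in\partial B$ attain the extrema in \eqref{eq:zeta}. The advantage is at most
\[
\beta(\kappa y)-\beta(\kappa x)
\le\kappa^2Q(y)\Bigl\{\frac{\sinh\delta}\delta-(1+\zeta)e^{-\kappa^2|x|^2/2}\Bigr\}
+2\Phi\Bigl(\kappa|y|-\frac\delta{\kappa|y|}\Bigr).
\]
The sets $\partial A$ and $\partial B$ are bounded. For small $\kappa$, uniformly in $W$, the first term is therefore nonpositive and the second is at most $e^{-c/\kappa^2}$.
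\end{proof}

By Remark~\ref{rem:irregular}, the minimax advantage is always at least a constant times a power of $\kappa$ when $\kappa$ is small. So the loss of one order found by Hait (2026) for the boundary rule becomes a loss of all orders whenever $m>2$. No choice of cutoff or norm repairs it.

\section{Resolution across heterogeneous studies}

Small advantages accumulate over independent studies. Suppose $Y_j\sim N(\mu_j,I_d)$ independently for $j=1,\ldots,J$. Either all the $\mu_j$ lie in $\kappa A$ or all lie in $\kappa B$, and they are otherwise unrestricted. Let $R_J^*$ be the minimax sum of errors for deciding which statement holds.

\begin{corollary}[The number of studies]
\label{cor:studies}
Let $\eps$ be regular for $K$, let $m=m(K,\eps)$, and let $\kappa\to0$ with $J=J(\kappa)$. Then $R_J^*\to0$ if and only if $J\kappa^{2m}\to\infty$. If $J\kappa^{2m}\to0$, then $R_J^*\to1$.
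\end{corollary}

\begin{proof}
By Theorem~\ref{thm:edge}, for small $\kappa$ there is a rule $\phi$ with advantage $v\ge c\kappa^m$, where $c>0$. Compare $J^{-1}\sum_j\phi(Y_j)$ with the midpoint between the largest power on $\kappa A$ and the smallest power on $\kappa B$. Hoeffding's inequality gives $R_J^*\le2e^{-Jv^2/2}$.

For the converse, take the priors of Lemma~\ref{lem:dual} with $k=m-1$. Average each with its reflection through zero, and let $\rho$ bound their supports. Symmetry gives $g_0\ge e^{-\kappa^2\rho^2/2}\varphi$. Lemma~\ref{lem:mix} then gives $\chi^2(g_1,g_0)=O(\kappa^{2m})$. Draw the $\mu_j/\kappa$ independently from either prior. The $\chi^2$ divergence $D$ between the two resulting product laws satisfies $1+D\le\exp\{O(J\kappa^{2m})\}$. The standard inequalities
\[
R_J^*\ge1-\frac{\sqrt D}2,
\qquad
R_J^*\ge\frac1{2(1+D)}
\]
(see Tsybakov, 2009, Chapter~2) finish the proof, the second being applied along any subsequence on which $J\kappa^{2m}$ is bounded.
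\end{proof}

With $n$ Gaussian observations per study, the smallest resolvable threshold is thus on the scale
\[
\Delta\asymp n^{-1/2}J^{-1/(2m)} .
\]
If the studies shared one effect, pooling would give $(nJ)^{-1/2}$ for every region. Under heterogeneity, the return to additional studies depends on the shape of the region.

\section{Discussion}

For a fixed region and margin, the plug-in rule $\mathbf1\{Y\notin\kappa K\}$ is consistent as $\kappa\to\infty$, and the risk of every rule is at least $1-o(1)$ as $\kappa\to0$. The regimes found by Hait (2026) therefore survive in each fixed dimension. What changes is the amount of information left in the lower regime.

\subsection{Shape matters when information is scarce}

A Gaussian observation with a small mean carries information about the $k$th moments of that mean at order $\kappa^k$. The classes become distinguishable at the first order at which a polynomial can separate them. Degree two suffices exactly when an ellipsoid fits between them, which is always so on the line. In higher dimension, a perturbation of the ball on the scale of the margin can raise the degree to order $d/\sqrt\eps$. Proposition~\ref{prop:trace} shows that convexity permits nothing worse.

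\subsection{Limitations and extensions}

The order of $M_d(\eps)$ is determined, but its leading constant is not. For large $d$ and small $\eps$, the bounds in Theorem~\ref{thm:main}(ii) differ by a factor close to $e$. We also do not obtain matching orders uniformly as $\eps\uparrow1$.

The limits in Theorem~\ref{thm:edge} are taken with $K$, $d$ and $\eps$ fixed. At an irregular margin we bound the advantage between two powers of $\kappa$ and do not determine its exact order in general. The general upper bound on the degree comes from duality and does not provide an efficient construction of the rule.

Finally, the attainability results use Gaussian observations with known covariance. For general regular models we transfer only the lower bound (Remark~\ref{rem:qmd}). Asymmetric regions are not covered.

\section{Conclusion}

In the Gaussian shift model, at a regular margin, the minimax advantage at the unresolved edge is of order $\kappa^m$, where $m$ is the separation degree of the relevance region. The scalar law is the case $m=2$. Over symmetric convex regions in dimension $d\ge2$, and for margins up to one half, the largest exponent is of order $d/\sqrt\eps$. Under weak information, the shape of a multivariate relevance region thus governs both the best attainable risk and the number of heterogeneous studies required.

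\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Bandeira, A.~S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning} 2, 25--75.
\item Barvinok, A. (2003). Approximating a norm by a polynomial. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807. arXiv:math/0105069.
\item Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices} 2014, 4341--4356.
\item Barvinok, A., and Veomett, E. (2008). The computational complexity of convex bodies. In \emph{Surveys on Discrete and Computational Geometry}, Contemporary Mathematics 453. arXiv:math/0610325.
\item Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12, 3713--3735.
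\item Cai, T.~T., and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Colding, T.~H., and Minicozzi, W.~P. (1997). Harmonic functions on manifolds. \emph{Annals of Mathematics} 146, 725--747.
\item Fazekas, G., and Levenshtein, V.~I. (1995). On upper bounds for code distance and covering radius of designs in polynomial metric spaces. \emph{Journal of Combinatorial Theory A} 70, 267--288.
\item Hait, S. (2026). When is a relevance threshold statistically resolvable? Minimax limits for effect classification. arXiv:2609.15811.
\item Ingster, Yu.~I. (2001). On testing a hypothesis which is close to a simple hypothesis. \emph{Theory of Probability and Its Applications} 45, 310--323.
\item Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
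\item Klivans, A.~R., and Servedio, R.~A. (2008). Learning intersections of halfspaces with a margin. \emph{Journal of Computer and System Sciences} 74, 35--48.
\item Lasserre, J.~B., Pauwels, E., and Putinar, M. (2022). \emph{The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Li, X. (2026). Low-degree polynomial approximation of the cross-polytope. arXiv:2609.17614.
\item Minsky, M., and Papert, S. (1969). \emph{Perceptrons}. MIT Press.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.
\item Shannon, C.~E. (1959). Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal} 38, 611--656.
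\item Sherstov, A.~A. (2018). Breaking the Minsky--Papert barrier for constant-depth circuits. \emph{SIAM Journal on Computing} 47, 1809--1857.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\section*{Appendix}

\subsection*{A.1 Distance between Gaussian mixtures}

Put $\sigma=\pi_1-\pi_0$ and $t=\kappa^2\rho^2$. Since $\int\varphi(y-a)\varphi(y-b)/\varphi(y)\,dy=e^{\langle a,b\rangle}$,
\[
\int\frac{(g_1-g_0)^2}{\varphi}
=\sum_{j\ge0}\frac{\kappa^{2j}}{j!}\iint\langle x,x'\rangle^j\,d\sigma(x)\,d\sigma(x')
\le4\sum_{j\ge k}\frac{t^j}{j!}.
\]
Here the terms with $j<k$ vanish, and $|\sigma|$ has mass at most two. By the Cauchy--Schwarz inequality, the square of $\|g_1-g_0\|_{\mathrm{TV}}=\frac12\int|g_1-g_0|$ is at most $\sum_{j\ge k}t^j/j!$. For $t\le k$ this sum is at most
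\[
(t/k)^k\sum_{j\ge0}\frac{k^j}{j!}=(et/k)^k .
\]
For $t>k$ the asserted bound exceeds one. Finally, if the priors are supported on $A$ and $B$, the advantage of any rule $\phi$ is at most $\int\phi\,(g_1-g_0)\le\|g_1-g_0\|_{\mathrm{TV}}$. This proves Lemma~\ref{lem:mix}.

\subsection*{A.2 Bounded functions with prescribed means}

The function $w(\mu)=e^{-|\mu|^2/4}$ equals $(4\pi)^{d/2}\varphi*\varphi$. Each derivative $\partial^\alpha w$ is $w$ times a polynomial whose highest-degree part is $(-1/2)^{|\alpha|}\mu^\alpha$. These polynomials form a basis. So for every polynomial $p$ there is a constant-coefficient differential operator $D_p$, linear in $p$, with $D_pw=pw$. The function $\psi_p=(4\pi)^{d/2}D_p\varphi$ is bounded, and $E_\mu\psi_p(Y)=(\psi_p*\varphi)(\mu)=p(\mu)w(\mu)$. This is \eqref{eq:psi}.

\subsection*{A.3 Caps and binomial coefficients}

Let $\vartheta\in(0,\pi/2)$ satisfy $\cos\vartheta=1/r$, so that $\sin\vartheta=1/\Lambda$. For a unit vector $v_i$, the set $\{v:|\langle v,v_i\rangle|>1/r\}$ has normalized spherical measure
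\[
\int_0^\vartheta\sin^{d-2}s\,ds\Big/\int_0^{\pi/2}\sin^{d-2}u\,du .
\]
Substitute $\sin s=\sin\vartheta\sin u$ in the numerator. Since $\cos s\ge\cos u$, we have $ds\le\sin\vartheta\,du$. The ratio is therefore at most $\sin^{d-1}\vartheta=\Lambda^{-(d-1)}$.

Next put $t=\mlo/(d-1)$ and $H(t)=\log(1+t)+t\log(1+1/t)$. The entropy bound for binomial coefficients gives
\[
\Lambda^{d-1}\le\binom{\mlo+d-1}{d-1}\le e^{(d-1)H(t)} .
\]
Since $H(t)\le1+\log(1+t)$, we obtain $t\ge\Lambda/e-1$. If $\eps\le1/2$, then $\Lambda\ge3/(2\sqrt2)>1$. Because $H(t)\to0$ as $t\downarrow0$, it follows that $t\ge t_0$ for an absolute constant $t_0>0$. Hence
\[
\frac1{2\sqrt\eps}\le\Lambda\le e(1+t)\le e(1+1/t_0)\,t .
\]
As $d-1\ge d/2$, this gives $\mlo\ge c_1d/\sqrt\eps$.

\subsection*{A.4 The lower bound for boxes}

We prove the second inequality in \eqref{eq:box}. By Lemma~\ref{lem:strict} and rescaling, for each $r_1>r$ there is $p\in\cP_m$ with $p<0$ on $[-1,1]^d$ and $p>0$ wherever $\max_i|x_i|\ge r_1$. Averaging over changes of sign makes $p$ even in each variable. Each of its monomials then involves at most $m/2$ variables.

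Let $L_0,\ldots,L_m$ be the Lagrange basis polynomials for the nodes $t_j=\cos(j\pi/m)$. The sign of $L_j(r_1)$ is $(-1)^j$. Interpolating $1$ and $T_m$ gives $\sum_jL_j(r_1)=1$ and $\sum_j|L_j(r_1)|=T_m(r_1)$. Put $a=\{T_m(r_1)-1\}/2>0$ and $\omega=1/(1+a)$. Separating the positive and negative weights in the interpolation formula yields probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$ such that
\[
\nu_0\quad\text{and}\quad\omega\delta_{r_1}+(1-\omega)\nu_1
\]
agree on univariate polynomials of degree at most $m$.

For $\xi\in\{0,1\}^d$, let $X$ have independent coordinates, with $X_i=r_1$ if $\xi_i=1$ and $X_i\sim\nu_1$ otherwise. Then $Ep(X)$ is a multilinear polynomial in $\xi$ of degree at most $m/2$. Its average over $\{\xi:\sum_i\xi_i=s\}$ is a polynomial $f(s)$ of degree at most $m/2$. We have $f(s)>0$ for $s=1,\ldots,d$. Taking the $\xi_i$ to be independent Bernoulli variables with mean $\omega$ gives
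\begin{equation}
(1-\omega)^d\sum_{s=0}^d\binom dsa^{-s}f(s)=\int p\,d\nu_0^{\otimes d}<0 .
\label{eq:negative}
\end{equation}

Put $\ell=m/2+1$, and suppose that $d\ge\ell(1+a)$. Then $\binom ds\ge(d/\ell)^s\binom\ell s\ge a^s\binom\ell s$ for $s\le\ell$. Hence
\[
\sum_{s=0}^d\binom dsa^{-s}f(s)
\ge\sum_{s=0}^\ell\binom\ell sf(s)
\ge\sum_{s=0}^\ell(-1)^s\binom\ell sf(s)=0,
\]
where the last equality holds because $\deg f<\ell$. This contradicts \eqref{eq:negative}. So $4d<4\ell(1+a)=(m+2)\{T_m(r_1)+1\}$, and we let $r_1\downarrow r$.

\subsection*{A.5 Power functions of symmetric convex rules}

Fix a unit vector $v$. Let $H_v(y)$ be the standard Gaussian measure of the slice $\{z\perp v:yv+z\in W\}$. This function is even and takes values in $[0,1]$. It is log-concave, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). It is therefore nonincreasing in $|y|$. So there is a probability measure $\nu_v$ on $[0,\infty]$ with $H_v(y)=\int\mathbf1\{|y|\le b\}\,d\nu_v(b)$ for almost every $y$.

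For $t>0$ and a scalar standard normal $Z$, it follows that $\beta(tv)-\beta(0)=\int D_b(t)\,d\nu_v(b)$, where
\[
D_b(t)=P(|Z+t|>b)-P(|Z|>b)=2\varphi(b)\int_0^te^{-s^2/2}\sinh(bs)\,ds .
\]
Both $D_b(t)$ and $b\varphi(b)$ are taken to be zero at $b=\infty$. The ratio $D_b(t)/t^2$ is uniformly bounded and tends to $b\varphi(b)$ as $t\downarrow0$. By dominated convergence,
\[
Q(tv)=t^2\int b\varphi(b)\,d\nu_v(b)\ge0 .
\]

For every $b$, the inequality $\sinh(bs)\ge bs$ gives $D_b(t)\ge e^{-t^2/2}b\varphi(b)t^2$. If $bt\le\delta$, then $D_b(t)\le(\delta^{-1}\sinh\delta)\,b\varphi(b)t^2$. If $bt>\delta$, then $D_b(t)\le P(|Z+t|>\delta/t)\le2\Phi(t-\delta/t)$. Integrating these bounds against $\nu_v$ proves \eqref{eq:quadratic}.

\end{document}
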